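# Inverse theorems for approximate solution maps of set-valued equilibrium problems and applications to set optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which maps occur as approximate solution maps of parametric set-valued equilibrium problems. The error is measured in the positive part of the unit ball, the constraint set is fixed, compact and convex, and the objective is cone-upper semicontinuous with cone-sequentially compact values. If the image space is an infinite-dimensional reflexive Banach space, the solution maps are exactly the maps that increase with the tolerance and have a closed graph. In every nonreflexive Banach space, with its given norm and with separable ordering cones, they are exactly the increasing maps that are closed at tolerance zero and have a $\mathbf\Pi^1_2$ graph. One cone and continuous single-valued objectives produce all of them. In $\ell^\infty$, with arbitrary cones, even the $\mathbf\Pi^1_2$ condition disappears. It follows that Lebesgue measurability of all solution maps for the image space $c_0$ has the consistency strength of an inaccessible cardinal. We apply the results to convex set optimization problems with the possibly less order relation.

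**Keywords** Approximate solution · Equilibrium problems · Inverse maximum theorem · Reflexivity · Projective sets · Set optimization problems

**Mathematics Subject Classification** 49K40 · 90C31 · 46B10 · 03E15

## 1 Introduction

Equilibrium problems provide a common language for optimization, variational inequalities and games (Kassay and Rădulescu 2018), and their set-valued versions are closely tied to set optimization (Khan et al. 2015). Data are rarely known exactly and problems are rarely solved exactly. It therefore matters how approximate solutions depend on the tolerance and on the parameters.

Many sufficient conditions for this dependence to be continuous are known. Anh et al. (2020a, 2021) obtained Hausdorff continuity for set-valued equilibrium problems under concavity assumptions, and Anh et al. (2020b) treated ideal solutions of set optimization problems. Anh et al. (2024) dispensed with the interior of the ordering cone in reflexive image spaces. Danh (2025) then measured the error in the positive part $\mathbb B_+$ of the unit ball and used the cone-sequential compactness of Durea and Florea (2024). He stated upper and lower semicontinuity theorems for arbitrary normed image spaces and cones with possibly empty interior.

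The limits of such theorems are found by asking which maps actually occur as solution maps. For Berge's maximum theorem this inverse question was raised by Komiya (1997) and pursued by Yamauchi (2008) and by Cotrina and Fierro (2022), among others. Those works concern exact maximizers of continuous scalar functions, whose solution maps always have closed graphs.

This article answers the inverse question for Danh's model with a fixed compact convex constraint set. Every solution map increases with the tolerance $\varepsilon$ and is closed at $\varepsilon=0$. The table lists all the remaining restrictions.

| Image space | Ordering cones | Further restriction on the graph | Result |
|---|---|---|---|
| reflexive, infinite-dimensional | all | closed | Theorem 1 |
| nonreflexive Banach | separable | $\mathbf\Pi^1_2$ | Theorem 2 |
| containing $\ell^1(\mathfrak c)$ isometrically | all | none | Theorem 3 |

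So in the first case Danh's upper semicontinuity theorem holds, and his assumptions yield nothing beyond a closed graph. In every nonreflexive space his semicontinuity theorems fail, even for objectives that are linear in the decision variable, and Borel measurability fails with them. After a renorming, non-Borel graphs occur for solid cones and polynomial data as well (Theorem 4).

The idea of coding analytic sets by closed convex subsets of a nonreflexive space is due to Kaufman (1991, 2010), who used renormings to obtain non-Borel sets of norm-attaining functionals and of points with a nearest point in a subspace. In Theorem 2 the norm is prescribed, one cone serves all problems, and the solution sets are matched exactly at every tolerance. We know of no earlier characterization of this kind.

Section 2 fixes the terminology and constructs the cones. Section 3 proves the inverse theorems and their consequences. Section 4 transfers them to set optimization problems.

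## 2 Preliminaries

Throughout, $\mathbb Y$ is a real Banach space with closed unit ball $\mathbb B$. An *ordering cone* is a nontrivial pointed closed convex cone $\mathcal C\subset\mathbb Y$. For $\varepsilon\ge0$ we put
$$\mathbb B_+=\mathbb B\cap\mathcal C,\qquad D_\varepsilon=\mathcal C-\varepsilon\mathbb B_+ .$$
Thus $v\in D_\varepsilon$ if and only if $v+b\in\mathcal C$ for some $b\in\mathcal C$ with $\|b\|\le\varepsilon$. The sets $D_\varepsilon$ are convex, contain $0$ and increase with $\varepsilon$. Moreover, $tD_\varepsilon=D_{t\varepsilon}$ for $t>0$.

Let $\Omega$ be a compact convex subset of a normed space with more than one point. Let $\Lambda$ be a nonempty complete separable metric space. For $F:\Omega\times\Omega\times\Lambda\rightrightarrows\mathbb Y$ with nonempty values, consider the following problem.

(SEP): Find $\bar x\in\Omega$ such that $F(\bar x,y,\lambda)\cap\mathcal C\ne\emptyset$ for all $y\in\Omega$.

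**Definition 1** (See Danh 2025, Definition 1) The *approximate solution map* of (SEP) is
$$\operatorname{Sol}_F(\varepsilon,\lambda)=\{x\in\Omega\mid F(x,y,\lambda)\cap D_\varepsilon\neq\emptyset\ \ \forall y\in\Omega\},\qquad(\varepsilon,\lambda)\in\mathbb R_+\times\Lambda .$$

**Definition 2** We call $F$ *regular* if the following hold at every $\xi\in\Omega\times\Omega\times\Lambda$.

(a) $F$ is $(-\mathcal C)$-upper semicontinuous: for each neighborhood $V$ of $F(\xi)$, one has $F(\xi')\subset V-\mathcal C$ for all $\xi'$ near $\xi$.

(b) $F(\xi)$ is $(-\mathcal C)$-sequentially compact: for each sequence $\{z_n\}\subset F(\xi)$ there are $d_n\in\mathcal C$ such that a subsequence of $\{z_n+d_n\}$ converges to a point of $F(\xi)$.

We call $F$ *elementary* if it is single-valued, bounded and norm-continuous, and $F(x,x,\lambda)=0$ for all $x,\lambda$.

Regularity is the assumption on $F$ in Danh (2025, Theorem 2). Elementary maps are regular for every cone.

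**Definition 3** A map $S:\mathbb R_+\times\Lambda\rightrightarrows\Omega$, possibly with empty values, is *admissible* if

(A1) $S(\varepsilon,\lambda)\subset S(\varepsilon',\lambda)$ whenever $\varepsilon\le\varepsilon'$;

(A2) $x\in S(0,\lambda)$ whenever $(\varepsilon_n,\lambda_n,x_n)\to(0,\lambda,x)$ and $x_n\in S(\varepsilon_n,\lambda_n)$.

We use standard facts of descriptive set theory from Kechris (1995). Let $\mathcal N=\mathbb N^{\mathbb N}$, where $\mathbb N=\{1,2,\dots\}$. The nonempty *analytic* subsets of a Polish space $X$ are the continuous images of $\mathcal N$. A set $G\subset X$ is $\mathbf\Pi^1_2$ if
$$G=\{x\mid (x,\omega)\in A\ \ \forall\omega\in\mathcal N\}$$
for some analytic $A\subset X\times\mathcal N$. Projections of $\mathbf\Pi^1_2$ sets are called $\mathbf\Sigma^1_3$.

Any two uncountable Polish spaces are Borel isomorphic, so any of them may replace $\mathcal N$ in these two definitions. All three classes are stable under finite unions, finite intersections and Borel preimages. The class $\mathbf\Pi^1_2$ contains all analytic sets and their complements, and hence some non-Borel sets.

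The first lemma is a weak-topology variant of Han (2025, Theorem 3.1).

**Lemma 1** *Let $F$ be regular, $\xi_n\to\xi$ and $v_n\in F(\xi_n)-\mathcal C$. If $v_n\to v$ weakly, then $v\in F(\xi)-\mathcal C$.*

*Proof* By Definition 2(a), there are $z_n\in F(\xi)$ and $c_n\in\mathcal C$ with $\|z_n-c_n-v_n\|\to0$. By Definition 2(b), along a subsequence $z_n+d_n\to z\in F(\xi)$ with $d_n\in\mathcal C$. Hence $c_n+d_n\to z-v$ weakly. Since $\mathcal C$ is weakly closed, $z-v\in\mathcal C$. □

**Lemma 2** *Let $\mathbb Y$ be nonreflexive. There are $f\in\mathbb Y^*$ and a basic sequence $\{e_n\}$ with $\|f\|=1$, $f(e_n)=1$ and $\|e_n\|\to1$. The operator $T:\ell^1\to\mathbb Y$, $Ta=\sum_n a_ne_n$, is bounded and injective, and it maps closed subsets of $\ell^1_+$ onto closed sets.*

*Proof* By the theorem of James (1964), some $f$ of norm one does not attain its norm. Choose $x_n$ with $f(x_n)=1$ and $\|x_n\|\to1$. Then $f$ would attain its norm at any weak cluster point of $\{x_n\}$, so there is no such point. A bounded set that is bounded away from $0$ and is not relatively weakly compact contains a basic sequence (Albiac and Kalton 2006, Theorem 1.5.6). This gives $\{e_n\}$, and $T$ is bounded and injective.

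Suppose that $a^k\in\ell^1_+$ and $Ta^k\to v$. Then $v=\sum_n a_ne_n$ with $a_n=\lim_k a^k_n\ge0$. Applying $f$ gives $\sum_n a_n=\lim_k\|a^k\|_1$. For nonnegative sequences, coordinatewise convergence together with convergence of the sums implies convergence in $\ell^1$. Thus $a^k\to a$ and $v=Ta$. □

The next notion prescribes the tolerances at which a vector is accepted.

**Definition 4** Let $Z$ be a Polish space and $E\subset Z\times[1,\infty)$. A bounded continuous map $\gamma:Z\to\mathbb Y$ *represents* $E$ with respect to $\mathcal C$ if, for all $z\in Z$ and $\varepsilon\geq0$,
$$\gamma(z)\in D_\varepsilon\iff (z,s)\in E\ \text{ for some } s<\varepsilon. \tag{1}$$

Given a compact metric space $P$, we fix continuous functions $g_j:P\to[0,1]$ with dense linear span in $C(P)$ and set
$$m(p)=(2^{-j}g_j(p))_{j\in\mathbb N}\in\ell^1_+ .$$
The map $m$ is continuous, and a finite Borel measure $\rho$ on $P$ is determined by $\int m\,d\rho$.

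**Lemma 3** *Every nonreflexive Banach space $\mathbb Y$ contains a separable ordering cone $\mathcal C$, with a bounded base and empty interior, such that for every Polish space $Z$ every analytic set $E\subset Z\times[1,\infty)$ is represented with respect to $\mathcal C$.*

*Proof* ⋄ *Reduction to one set.* Let $\mathbb H=[0,1]^{\mathbb N}$ and $P=2^{\mathbb N}\times\mathbb H$. Choose an analytic set $U\subset P\times[1,\infty)$ whose sections $U_\alpha$, $\alpha\in2^{\mathbb N}$, run through all analytic subsets of $\mathbb H\times[1,\infty)$. Every Polish space $Z$ admits a topological embedding $\iota:Z\to\mathbb H$, and the image of $E$ is then some $U_\alpha$. If $\gamma$ represents $U$, then $z\mapsto\gamma(\alpha,\iota z)$ represents $E$. It suffices to represent $U$.

Enumerate the rationals greater than $1$ as $q_1,q_2,\dots$. The sets
$$A_k=\{p\in P\mid (p,s)\in U\text{ for some }s<q_k\}$$
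are analytic and nonempty. Hence there is a continuous $\pi:\mathcal N\to P$ that maps $\{\sigma\mid\sigma_1=k\}$ onto $A_k$ for each $k$. Put $q(\sigma)=q_{\sigma_1}$.

⋄ *The cone.* Let $\mathcal T$ be the set of nonempty finite sequences in $\mathbb N$. For $t\in\mathcal T$, let $|t|$ be its length and $N_t\subset\mathcal N$ the cylinder of its extensions. Reindex the sequence of Lemma 2 by the disjoint union of $\mathcal T$ and $\mathbb N$, so that $T$ acts on $\ell^1(\mathcal T)\times\ell^1$. For finite positive Borel measures $\mu,\nu$ on $\mathcal N$, define
$$\Phi\mu=\big(2^{-|t|}q_{t_1}\mu(N_t)\big)_{t\in\mathcal T},\qquad \Psi\nu=\int m\circ\pi\,d\nu .$$
The map $\Phi$ is injective and $\|\Phi\mu\|_1=\int q\,d\mu$. Let
$$\Gamma=\Big\{(\Phi\mu,\Psi\nu)\ \Big|\ 0\le\nu\le\mu,\ \int q\,d\mu<\infty\Big\},\qquad \mathcal C=T\Gamma,\qquad\gamma(p)=T(0,m(p)).$$
Then $\Gamma$ is a nontrivial convex cone of nonnegative sequences. With $L=\sup_n\|e_n\|$, we have $\|c\|\le Lf(c)$ on $\mathcal C$. Hence $\mathcal C$ is pointed and has a bounded base. It is clearly separable.

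⋄ *Closedness.* By Lemma 2 it suffices to show that $\Gamma$ is closed. Let $(\Phi\mu_n,\Psi\nu_n)\to(a,a')$, where $0\le\nu_n\le\mu_n$. Since all $q_k>1$, for each $l$ the family $(\mu_n(N_t))_{|t|=l}$ converges in $\ell^1$. Call its limit $(\mu_t)_{|t|=l}$.

After passing to a subsequence, $\nu_n(N_t)\to\nu_t$ for every $t$. On each level this convergence also holds in $\ell^1$, because $0\le\nu_n(N_t)\le\mu_n(N_t)$ makes the tails uniformly small. The additivity relations therefore pass to the limit:
$$\mu_t=\sum_k\mu_{(t,k)},\qquad \nu_t=\sum_k\nu_{(t,k)} .$$
Apply Kolmogorov's extension theorem to $(\nu_t)$ and $(\mu_t-\nu_t)$. We obtain finite measures $0\le\nu\le\mu$ with $\nu(N_t)=\nu_t$ and $\mu(N_t)=\mu_t$. In particular $\Phi\mu=a$, so $\int q\,d\mu<\infty$.

Every open set $O\subset\mathcal N$ is a countable disjoint union of cylinders, so $\liminf_n\nu_n(O)\ge\nu(O)$. Also $\nu_n(\mathcal N)\to\nu(\mathcal N)$. By the portmanteau theorem, $\nu_n\to\nu$ weakly, whence $a'=\Psi\nu$. Thus $(a,a')\in\Gamma$.

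⋄ *Proof of (1).* Suppose that $\gamma(p)\in D_\varepsilon$. Then there are pairs $(\mu,\nu)$ and $(\mu',\nu')$ as in the definition of $\Gamma$ with
$$b=T(\Phi\mu,\Psi\nu),\qquad\|b\|\le\varepsilon,\qquad b+\gamma(p)=T(\Phi\mu',\Psi\nu').$$
Injectivity gives $\mu'=\mu$ and $\pi_*\nu'=\pi_*\nu+\delta_p$, where $\pi_*$ denotes the image measure. The fiber $H=\pi^{-1}(p)$ therefore satisfies
$$\mu(H)\ge\nu'(H)\ge1,\qquad \int_Hq\,d\mu\le\|\Phi\mu\|_1\le f(b)\le\varepsilon .$$
So some $\sigma\in H$ has $q(\sigma)\le\varepsilon$. Since $p\in A_{\sigma_1}$, we have $(p,s)\in U$ for some $s<\varepsilon$.

Conversely, let $(p,s)\in U$ and $s<s'<\varepsilon$. Only finitely many $t\in\mathcal T$ satisfy $\|e_t\|>\varepsilon/s'$, whereas infinitely many $k$ satisfy $s<q_k<s'$. Choose such a $k$ that is not the first entry of any of those $t$. As $p\in A_k$, there is $\sigma$ with $\sigma_1=k$ and $\pi(\sigma)=p$. Then
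$$b=T(\Phi\delta_\sigma,0)=q_k\sum_{l\ge1}2^{-l}e_{(\sigma_1,\dots,\sigma_l)}$$
belongs to $\mathcal C$ and has norm at most $\varepsilon$. Moreover, $b+\gamma(p)=T(\Phi\delta_\sigma,\Psi\delta_\sigma)\in\mathcal C$. This proves (1).

Finally, a map representing $E=\emptyset$ takes its values outside $\bigcup_\varepsilon D_\varepsilon=\mathcal C-\mathcal C$. Hence $\mathcal C-\mathcal C\ne\mathbb Y$, and $\mathcal C$ has empty interior. □

Let $\mathfrak c$ be the cardinality of the continuum. Dirac measures span an isometric copy of $\ell^1(\mathfrak c)$ in $C[0,1]^*$. Since $C[0,1]^*$ embeds isometrically in $\ell^\infty$, and $\ell^\infty$ in $L^\infty[0,1]$, the next lemma applies to all three spaces.

**Lemma 4** *Let $\mathbb Y$ contain $\ell^1(\mathfrak c)$ isometrically, let $Z$ be Polish, and let $E\subset Z\times[1,\infty)$ be any nonempty set. Then $E$ is represented with respect to some ordering cone with a bounded base and empty interior.*

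*Proof* Regard $Z$ as a subset of $P=[0,1]^{\mathbb N}$, and put
$$I=\{(p,q)\in P\times\mathbb R\mid(p,s)\in E\text{ for some }s<q\}.$$
Identify $\ell^1(I)\oplus_1\ell^1$ with a proper closed subspace of $\mathbb Y$. For $\mu,\nu\in\ell^1_+(I)$, let
$$\Phi\mu=(q\,\mu(p,q))_{(p,q)\in I},\qquad\Psi\nu=\sum_{(p,q)\in I}\nu(p,q)\,m(p).$$
Define $\mathcal C=\{(\Phi\mu,\Psi\nu)\mid 0\le\nu\le\mu,\ \Phi\mu\in\ell^1(I)\}$ and $\gamma(p)=(0,m(p))$. This convex cone is pointed, with a bounded base and empty interior.

If $\Phi\mu_n$ converges, then $\mu_n$ converges in $\ell^1(I)$. Any sequence $0\le\nu_n\le\mu_n$ has a common countable support and uniformly small tails, so it has a convergent subsequence. Hence $\mathcal C$ is closed.

If $\gamma(p)\in D_\varepsilon$, the comparison made in Lemma 3 gives $\mu$ with $\sum_q\mu(p,q)\ge1$ and $\sum_q q\,\mu(p,q)\le\varepsilon$. So $(p,q)\in I$ for some $q\le\varepsilon$, and therefore $(p,s)\in E$ for some $s<\varepsilon$. Conversely, if $(p,s)\in E$ and $s<\varepsilon$, then $b=(\Phi\delta_{(p,\varepsilon)},0)\in\mathcal C$ has norm $\varepsilon$ and $b+\gamma(p)\in\mathcal C$. □

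## 3 Inverse theorems for solution maps of parametric set-valued equilibrium problems

We begin with the restrictions that every solution map obeys. Part (b) is the upper semicontinuity theorem of Danh (2025), in the setting where its proof is valid.

**Proposition 1** *Assume that $F$ is regular. Then,*

(a) *$\operatorname{Sol}_F$ is admissible;*

(b) *if $\mathbb Y$ is reflexive, $\operatorname{Sol}_F$ has a closed graph, and hence is upper semicontinuous;*

(c) *if $\mathcal C$ is separable, the graph of $\operatorname{Sol}_F$ is $\mathbf\Pi^1_2$.*

*Proof* Condition (A1) is clear. Let $x_n\in\operatorname{Sol}_F(\varepsilon_n,\lambda_n)$ with $(\varepsilon_n,\lambda_n,x_n)\to(\varepsilon,\lambda,x)$, and fix $y\in\Omega$. There are $b_n\in\mathbb B_+$ with $-\varepsilon_nb_n\in F(x_n,y,\lambda_n)-\mathcal C$.

If $\varepsilon=0$, Lemma 1 gives $0\in F(x,y,\lambda)-\mathcal C$, which proves (A2). If $\mathbb Y$ is reflexive, a subsequence of $\{b_n\}$ converges weakly to some $b\in\mathbb B_+$. Lemma 1 then gives $-\varepsilon b\in F(x,y,\lambda)-\mathcal C$, so the graph is closed. Upper semicontinuity follows because $\Omega$ is compact.

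For (c), the relation $-\varepsilon b\in F(x,y,\lambda)-\mathcal C$ defines, by Lemma 1, a closed subset of the Polish space $\mathbb R_+\times\Lambda\times\Omega^2\times\mathbb B_+$. The graph is obtained from it by the quantifiers $\forall y\,\exists b$. □

For the converse statements we write $z=(\lambda,x)\in Z:=\Lambda\times\Omega$ and give $Z$ the sum metric $d$. If $G\subset\mathbb R_+\times Z$ is the graph of $S$, we use the truncated Pasch–Hausdorff envelope
$$\psi(\eta,z)=\min\Big\{1,\ \inf_{(r,z')\in G}\big(\eta r+d(z,z')\big)\Big\},\qquad\eta>0 .$$
It is $1$-Lipschitz in $z$, and $\psi(\eta,z)\le\psi(\eta',z)\le(\eta'/\eta)\psi(\eta,z)$ for $\eta\le\eta'$. Hence it is jointly continuous. Clearly,
$$(\varepsilon,z)\in G\ \Longrightarrow\ \psi(\eta,z)\le\eta\varepsilon\quad\forall\eta>0. \tag{2}$$

**Theorem 1** *Assume that $\mathbb Y$ is reflexive and infinite-dimensional. Then, there is an ordering cone $\mathcal C_0$ with a compact base, depending only on $\mathbb Y$, such that the following are equivalent for $S:\mathbb R_+\times\Lambda\rightrightarrows\Omega$:*

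(a) *$S=\operatorname{Sol}_F$ for some ordering cone and some regular $F$;*

(b) *$S=\operatorname{Sol}_F$ for the cone $\mathcal C_0$ and some elementary $F$;*

(c) *$S$ satisfies (A1) and has a closed graph.*

*Proof* By Proposition 1, only (c)⇒(b) needs proof. Choose $e\in\mathbb Y$ and $f\in\mathbb Y^*$ with $\|e\|=\|f\|=f(e)=1$, and a normalized basic sequence $\{u_j\}$ in $\ker f$. For $\theta\in[0,1]$, put $w(\theta)=\sum_{j\ge1}2^{-j}\theta^ju_j$, so that $\|w(\theta)\|\le\theta$.

Let $\mathcal C_0$ consist of the vectors $\int(e+w)\,d\mu$, where $\mu$ is a finite positive measure on $[0,1]$. The probability measures give a compact convex base inside $f^{-1}(1)$, so $\mathcal C_0$ is an ordering cone. We claim that, for $\theta\in(0,1]$ and $t\ge0$,
$$t\,w(\theta)\in D_\varepsilon\iff t\le\varepsilon. \tag{3}$$
If $t\le\varepsilon$, take $b=te$. Conversely, suppose that $b=\int(e+w)\,d\mu$ has norm at most $\varepsilon$ and $b+tw(\theta)=\int(e+w)\,d\mu'$. The measures $\mu'+t\delta_0$ and $\mu+t\delta_\theta$ have the same moments of all orders, so they coincide. Hence $t\le\mu(\{0\})\le f(b)\le\varepsilon$.

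Now let $S$ satisfy (c). Put $F(x,x,\lambda)=0$, and for $x\ne y$ put
$$F(x,y,\lambda)=\frac{\psi(\eta,z)}{\eta}\,w(\eta^2),\qquad\eta=\min\{1,\|x-y\|\}.$$
Since $\|F(x,y,\lambda)\|\le\eta$, the map $F$ is elementary. By (2) and (3), $S\subset\operatorname{Sol}_F$.

Let $x\in\operatorname{Sol}_F(\varepsilon,\lambda)$. As $\Omega$ is convex and not a singleton, (3) gives $\psi(\eta_n,z)\le\eta_n\varepsilon$ for some positive $\eta_n\to0$. For large $n$ there are therefore $(r_n,z_n)\in G$ with
$$\eta_nr_n+d(z,z_n)\le\eta_n(\varepsilon+\eta_n).$$
Thus $z_n\to z$, and $(\varepsilon+\eta_n,z_n)\in G$ by (A1). Since $G$ is closed, $x\in S(\varepsilon,\lambda)$. □

We now come to the main result.

**Theorem 2** *Assume that $\mathbb Y$ is nonreflexive, and let $\mathcal C$ be the cone of Lemma 3. Then, the following are equivalent for $S:\mathbb R_+\times\Lambda\rightrightarrows\Omega$:*

(a) *$S=\operatorname{Sol}_F$ for some separable ordering cone and some regular $F$;*

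(b) *$S=\operatorname{Sol}_F$ for the cone $\mathcal C$ and some elementary $F$;*

(c) *$S$ is admissible and has a $\mathbf\Pi^1_2$ graph.*

*Proof* Again only (c)⇒(b) needs proof. Choose an analytic set $A$ with
$$G=\{(r,z)\mid(r,z,\omega)\in A\ \ \forall\omega\in\mathcal N\}. \tag{4}$$
Put $h(z)=\psi(1,z)/2$. By (A2) and (2),
$$h(z)=0\iff(0,z)\in G,\qquad\qquad(\varepsilon,z)\in G\ \Longrightarrow\ \varepsilon\ge2h(z). \tag{5}$$
If $h\equiv0$, then $S\equiv\Omega$ and $F=0$ works. Assume that this is not the case.

Choose two nondegenerate closed segments $J_1,J_2\subset\Omega$ at distance $2\delta>0$ from each other. By the Borel isomorphism theorem, there is a Borel map $y\mapsto(r(y),\omega(y))$ from $\Omega$ to $\mathbb R_+\times\mathcal N$ that is surjective on each of $J_1$ and $J_2$. The space $Z'=\{z\mid h(z)>0\}\times\Omega$ is Polish, and
$$E=\big\{(z,y,s)\in Z'\times[1,\infty)\ \big|\ s\,h(z)\ge r(y)\ \text{ or }\ (r(y),z,\omega(y))\in A\big\}$$
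is analytic and nonempty. Let $\gamma$ represent $E$. For $h(z)>0$, applying (1) at the tolerance $\varepsilon/h(z)$ gives
$$h(z)\gamma(z,y)\in D_\varepsilon\iff\varepsilon>h(z)\ \text{ and }\ \big[\varepsilon>r(y)\ \text{ or }\ (r(y),z,\omega(y))\in A\big]. \tag{6}$$

Define
$$F(x,y,\lambda)=\min\{1,\|x-y\|/\delta\}\;h(z)\,\gamma(z,y)\quad\text{if }h(z)>0,$$
and $F(x,y,\lambda)=0$ otherwise. Since $\gamma$ is bounded and $h$ is continuous, $F$ is elementary. If $h(z)=0$, then $x$ belongs to both $S(\varepsilon,\lambda)$ and $\operatorname{Sol}_F(\varepsilon,\lambda)$ for every $\varepsilon$. So let $h(z)>0$.

Suppose that $(\varepsilon,z)\in G$. Then $\varepsilon>h(z)$ by (5). For each $y$, either $r(y)<\varepsilon$ or, by (A1), $(r(y),z)\in G$. In both cases the right side of (6) holds, in view of (4). Since $D_\varepsilon$ is convex and contains $0$, we get $F(x,y,\lambda)\in D_\varepsilon$. Hence $x\in\operatorname{Sol}_F(\varepsilon,\lambda)$.

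Suppose that $(\varepsilon,z)\notin G$. Then $(\varepsilon,z,\omega)\notin A$ for some $\omega$. One of $J_1,J_2$ lies at distance at least $\delta$ from $x$. Choose $y$ in that segment with $(r(y),\omega(y))=(\varepsilon,\omega)$. By (6), $F(x,y,\lambda)=h(z)\gamma(z,y)\notin D_\varepsilon$. Hence $x\notin\operatorname{Sol}_F(\varepsilon,\lambda)$. □

**Theorem 3** *Assume that $\mathbb Y$ contains $\ell^1(\mathfrak c)$ isometrically. Then, the following are equivalent for $S:\mathbb R_+\times\Lambda\rightrightarrows\Omega$:*

(a) *$S=\operatorname{Sol}_F$ for some ordering cone and some regular $F$;*

(b) *$S=\operatorname{Sol}_F$ for some ordering cone with a bounded base and empty interior, and some elementary $F$;*

(c) *$S$ is admissible.*

*Proof* Repeat the proof of Theorem 2 with $A=G\times\mathcal N$, using Lemma 4 to represent $E$. □

**Remark 1** The cones in part (b) of Theorems 1–3 have empty interior. The quasiconvexity assumption of Danh (2025, Definition 5) has $\operatorname{int}\mathbb B_+$ in its premise, so it holds vacuously for them. Thus the problems constructed above satisfy all assumptions of Danh (2025, Theorems 1–3) whenever $S$ has nonempty values, and those theorems are not true as stated. The proof of upper semicontinuity there takes $\mathcal C-\mathbb B_+$ to be closed. The proof of lower semicontinuity uses a solution defined through $\operatorname{int}\mathbb B_+$.

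Theorems 1–3 impose no convexity on $F$, and we do not characterize the solution maps of convex problems. The next example shows, however, that even linearity in $x$ restores neither semicontinuity nor Borel measurability.

**Example 1** Let $\mathbb Y$ and $\mathcal C$ be as in Theorem 2, and let $\Omega=\Lambda=[0,1]$. Take any $\theta:[0,1]\to[0,1]$ with a $\mathbf\Pi^1_2$ hypograph. Set $S_0(\varepsilon,\lambda)=\Omega$ if $\varepsilon\theta(\lambda)\ge1$, and $S_0(\varepsilon,\lambda)=\emptyset$ otherwise. This map is admissible and has a $\mathbf\Pi^1_2$ graph, so $S_0=\operatorname{Sol}_{F_0}$ for an elementary $F_0$. Put
$$F(x,y,\lambda)=x\,F_0(0,y,\lambda).$$
The point $0$ is an exact solution. A point $x>0$ is an $\varepsilon$-solution if and only if $0\in S_0(\varepsilon/x,\lambda)$. Therefore
$$\operatorname{Sol}_F(\varepsilon,\lambda)=\big[0,\min\{1,\varepsilon\theta(\lambda)\}\big].$$

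If $\theta$ is the indicator function of a non-Borel $\mathbf\Pi^1_2$ set, the graph is not Borel.

Alternatively, choose a dense sequence in $(0,1)^2$ with distinct first coordinates. Let $\theta$ pass through these points and equal $1/2$ elsewhere. This $\theta$ is Borel, has values in $(0,1)$ and has a dense graph. At every point with $0<\varepsilon\le1$, the map $\operatorname{Sol}_F$ is then neither upper nor lower semicontinuous, in the sense of either Berge or Hausdorff.

One may still hope for Lebesgue measurability. Call $M:[0,1]\rightrightarrows[0,1]$ *measurable* if $\{\lambda\mid M(\lambda)\cap O\ne\emptyset\}$ is Lebesgue measurable for every open set $O$.

**Corollary 1** *Assume that $\mathbb Y$ is nonreflexive and $\Omega=\Lambda=[0,1]$. Then, the following are equivalent:*

(a) *$\operatorname{Sol}_F(1,\cdot)$ is measurable for every separable ordering cone and every regular $F$;*

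(b) *the same holds for the cone of Lemma 3 and every elementary $F$ that has an exact solution for each $\lambda$;*

(c) *every $\mathbf\Sigma^1_3$ subset of $[0,1]$ is Lebesgue measurable.*

*Proof* By Proposition 1(c), the sets to be tested in (a) are $\mathbf\Sigma^1_3$. So (c) implies (a), and (a) clearly implies (b).

Assume (b), and write a given $\mathbf\Sigma^1_3$ set as the projection of a $\mathbf\Pi^1_2$ set $R\subset[0,1]\times[1/2,1]$. Let $S(\varepsilon,\lambda)=\{0\}$ for $\varepsilon<1$, and $S(\varepsilon,\lambda)=\{0\}\cup\{x\mid(\lambda,x)\in R\}$ for $\varepsilon\ge1$. By Theorem 2, $S=\operatorname{Sol}_F$ with $F$ as in (b). The given set equals $\{\lambda\mid S(1,\lambda)\cap(0,1]\ne\emptyset\}$, so it is measurable. □

**Remark 2** Statement (c) fails in Gödel's constructible universe (Jech 2003, Chapter 25). It holds in the model of ZFC that Solovay (1970) built from an inaccessible cardinal. It also implies that $\aleph_1$ is inaccessible in the constructible universe (Shelah 1984). Hence, already for $\mathbb Y=c_0$, statement (a) is not provable in ZFC if ZFC is consistent. Moreover, it is consistent with ZFC exactly when the existence of an inaccessible cardinal is. For $\mathbb Y=\ell^\infty$ and nonseparable cones, Theorem 3 gives nonmeasurable solution maps in ZFC itself.

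Solid cones do not remove the phenomenon if the norm may be changed. Here the objective is a polynomial with values in a three-dimensional subspace.

**Theorem 4** *Assume that*

(i) *$\mathbb Y$ is nonreflexive and $\Omega=\Lambda=[0,1]$;*

(ii) *$M\subset[0,1]$ is a $\mathbf\Pi^1_2$ set.*

*Then, there are an equivalent norm on $\mathbb Y$, an ordering cone with nonempty interior and a bounded base, and a quadratic polynomial $v:[0,1]^2\to\mathbb Y$ such that $F(x,y,\lambda)=x\,v(y,\lambda)$ satisfies, for $0<\varepsilon\le1$,*
$$\operatorname{Sol}_F(\varepsilon,\lambda)=\begin{cases}[0,\varepsilon],&\lambda\in M,\\ [0,\varepsilon),&\lambda\notin M.\end{cases}$$

*Proof* Let $P=[0,1]^2$, and identify $\mathcal N$ with the irrationals in $[0,1]$. Write $M=\{\lambda\mid(y,\lambda)\in A\ \forall y\in[0,1]\}$, where $A\subset P$ is analytic and contains all points with rational $y$. In particular, $A$ is dense.

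Split $\mathbb Y=\mathbb Y_0\oplus\mathbb R^3$, where $\mathbb Y_0$ is a closed subspace, necessarily nonreflexive. Let $\mathcal C_0\subset\mathbb Y_0$ be the cone of Lemma 3, and let $\gamma:P\to\mathbb Y_0$ represent $A\times\{1\}$. By its construction, $\mathcal C_0$ lies in a solid ordering cone $\mathcal C_1=\{b\in\mathbb Y_0\mid\|b\|\le Lf(b)\}$ with $L>1$. The cone $\mathcal C=\mathcal C_1\times\mathbb R^3_+$ is solid and has a bounded base.

Put $a(p)=(p_1,p_2,2-|p|^2)\in\mathbb R^3_+$, where $|\cdot|$ is the Euclidean norm, and let $v(p)=-(0,a(p))$. With $\rho$ ranging over the probability measures on $P$, define
$$W=\Big\{\Big(b,\int a\,d\rho\Big)\ \Big|\ b\in\mathcal C_0,\ \|b\|\le2,\ b+\int\gamma\,d\rho\in\mathcal C_0\Big\}\subset\mathcal C .$$
This set is bounded and convex. It is closed because the probability measures form a weakly compact set and $\mathcal C_0$ is weakly closed.

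The functional $\ell_p(b,u)=2p_1u_1+2p_2u_2+u_3$ is nonnegative on $\mathcal C$ and satisfies
$$\ell_p(0,a(p'))=\kappa_p-|p-p'|^2,\qquad\kappa_p=2+|p|^2. \tag{7}$$
Choose $\eta>0$ such that $\ell_p\le1$ on $\eta\mathbb B$ for all $p\in P$. Take
$$\mathbb B'=\overline{\operatorname{conv}}\,\big(W\cup(-W)\cup\eta\mathbb B\big)$$
as the new unit ball, and compute $D_\varepsilon$ with $\mathbb B'$ and $\mathcal C$.

We have $\ell_p\le\kappa_p$ on $W$, and $\ell_p\le1<\kappa_p$ on $\operatorname{conv}((-W)\cup\eta\mathbb B)$. Both sets are bounded and convex, and $W$ is closed. So $\ell_p\le\kappa_p$ on $\mathbb B'$, with equality only at points of $W$. By (7), equality forces $\rho=\delta_p$. Then $b+\gamma(p)\in\mathcal C_0$ for some $b\in\mathcal C_0$ with $\|b\|\le2$, and so $p\in A$ by (1).

If $v(p)\in D_\varepsilon$, some $b'\in\varepsilon\mathbb B'$ satisfies $\ell_p(b')\ge\kappa_p$. Hence either $\varepsilon>1$, or $\varepsilon=1$ and $p\in A$.

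Conversely, if $p\in A$, then (1) gives $b\in\mathcal C_0$ with $(b,a(p))\in W$. Since $(b,a(p))+v(p)=(b,0)\in\mathcal C$, we have $v(p)\in D_1$. By density, $v(p)\in\operatorname{cl}D_1$ for every $p\in P$. As $\mathcal C$ is solid, $D_{\varepsilon-1}$ is a neighborhood of $0$ for $\varepsilon>1$. Therefore $\operatorname{cl}D_1\subset D_1+D_{\varepsilon-1}\subset D_\varepsilon$.

Thus $v(p)\in D_\varepsilon$ exactly when $\varepsilon>1$, or $\varepsilon=1$ and $p\in A$. For $x>0$, apply this at the tolerance $\varepsilon/x$ with $p=(y,\lambda)$ and all $y$. The point $x=0$ is an exact solution, and the formula follows. □

On $(0,1]\times\Lambda$ this solution map is Hausdorff continuous. Nevertheless it is upper semicontinuous at no point with $\lambda\notin M$, and its graph is not Borel unless $M$ is.

## 4 Application to set optimization problems

Let $\Delta$ be the closed unit disc of $\mathbb R^2$, and let $Q:\Delta\times\Lambda\rightrightarrows\mathbb Y$ have nonempty values. We consider
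$$\text{(SOP)}\qquad\min\ Q(x,\lambda)\quad\text{subject to}\quad x\in\Delta$$
with the possibly less order relation of Jahn and Ha (2011).

**Definition 5** (See Danh 2025, Definition 7) The set of *ideally approximate solutions* of (SOP) is
$$\operatorname{Sol}_Q(\varepsilon,\lambda)=\{x\in\Delta\mid Q(x',\lambda)\cap(Q(x,\lambda)+D_\varepsilon)\ne\emptyset\ \ \forall x'\in\Delta\}.$$

These problems have the special form $F(x,x',\lambda)=Q(x',\lambda)-Q(x,\lambda)$, so Theorem 2 does not apply directly. Nevertheless, for $\Omega=[0,1]$, each map in that theorem appears along the arc $\kappa(u)=(\cos u,\sin u)$, $u\in[0,1]$, of a convex problem.

**Corollary 2** *Every nonreflexive Banach space $\mathbb Y$ contains an ordering cone with the following property. Assume that*

(i) *$S:\mathbb R_+\times\Lambda\rightrightarrows[0,1]$ is admissible;*

(ii) *the graph of $S$ is $\mathbf\Pi^1_2$.*

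*Then, there is a Hausdorff continuous $Q$ with nonempty compact convex values such that each $Q(\cdot,\lambda)$ has a convex graph and*
$$\kappa(u)\in\operatorname{Sol}_Q(\varepsilon,\lambda)\iff u\in S(\varepsilon,\lambda)\qquad\forall u\in[0,1],\ \varepsilon\ge0,\ \lambda\in\Lambda .$$

*Proof* Split $\mathbb Y=\mathbb Y_0\oplus\mathbb R^3$ as before, and use the cone of Lemma 3 in $\mathbb Y_0$, so that $D_\varepsilon\subset\mathbb Y_0$. By Theorem 2, $S=\operatorname{Sol}_F$ for an elementary $F$ with values in $\mathbb Y_0$. For $u,y\in[0,1]$, define the compact convex sets
$$U(u)=\operatorname{conv}\{(0;u,u^2,0),\,(0;0,0,1)\},$$
$$V(y,\lambda)=\overline{\operatorname{conv}}\,\{(F(u',y,\lambda);u',u'^2,0)\mid u'\in[0,1]\}.$$
Choose continuous $\alpha,\beta:\partial\Delta\to[0,1]$ with $\alpha(\pm\kappa(u))=u$, $\beta(\kappa(u))=0$ and $\beta(-\kappa(u))=1$ for all $u\in[0,1]$. Then
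$$W(\xi,\lambda)=(1-\beta(\xi))\,U(\alpha(\xi))+\beta(\xi)\,V(\alpha(\xi),\lambda),\qquad\xi\in\partial\Delta,$$
is Hausdorff continuous with compact convex values.

Let the graph of $Q(\cdot,\lambda)$ be the closed convex hull of the compact graph of $W(\cdot,\lambda)$. It is compact, and its sections over $\Delta$ are nonempty and convex. Each of its points is the barycenter of a probability measure on the graph of $W(\cdot,\lambda)$. Since every $\xi\in\partial\Delta$ is an exposed point of $\Delta$, it follows that $Q(\xi,\lambda)=W(\xi,\lambda)$.

⋄ *$Q$ is continuous.* Let $d_H$ be the Hausdorff distance. Taking closed convex hulls gives
$$d_H(Q(x,\lambda),Q(x,\lambda'))\le\sup_{\xi\in\partial\Delta}d_H(W(\xi,\lambda),W(\xi,\lambda')),$$
and the right side tends to $0$ as $\lambda'\to\lambda$. So we may fix $\lambda$.

Upper semicontinuity follows from compactness of the graph. For lower semicontinuity, let $x_n\to x$. If $|x|<1$, write $x_n=(1-t_n)x+t_nx_n'$ with $x_n'\in\Delta$ and $t_n\to0$. If $|x|=1$, write $x_n=(1-t_n)\xi_n$ with $\xi_n\in\partial\Delta$, $\xi_n\to x$ and $t_n\to0$. By convexity of the graph, $Q(x_n,\lambda)$ contains, respectively,
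$$(1-t_n)Q(x,\lambda)+t_nQ(x_n',\lambda)\qquad\text{or}\qquad(1-t_n)W(\xi_n,\lambda)+t_nQ(0,\lambda).$$
In both cases these sets converge to $Q(x,\lambda)$ in $d_H$. This proves continuity.

⋄ *The solutions on the arc.* Fix $u,\varepsilon,\lambda$, and put $N=Q(\kappa(u),\lambda)+D_\varepsilon=U(u)+D_\varepsilon$, a convex set. The points $x'$ with $Q(x',\lambda)\cap N\ne\emptyset$ form a convex set. Thus $\kappa(u)$ is a solution if and only if every $W(\xi,\lambda)$ meets $N$.

Every $U(u')$ meets $N$ at $(0;0,0,1)$, and $W(-\kappa(y),\lambda)=V(y,\lambda)$. Hence $\kappa(u)$ is a solution if and only if every $V(y,\lambda)$ meets $N$. The latter means that
$$\int(F(u',y,\lambda);u',u'^2,0)\,d\rho(u')=(p;\tau u,\tau u^2,1-\tau)$$
for some probability measure $\rho$ on $[0,1]$, some $p\in D_\varepsilon$ and some $\tau\in[0,1]$. The last coordinate forces $\tau=1$. Then $\rho$ has mean $u$ and variance $0$, so $\rho=\delta_u$. Therefore $V(y,\lambda)$ meets $N$ exactly when $F(u,y,\lambda)\in D_\varepsilon$, and the claim follows. □

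**Example 2** Let $\Lambda=[0,1]$, and let $\theta$ be the Borel function with dense graph from Example 1. Apply Corollary 2 to
$$S(\varepsilon,\lambda)=[0,\min\{1,\varepsilon\}\,\theta(\lambda)].$$
The point $\kappa(0)$ is an exact ideal solution for every $\lambda$. Intersecting a map with a fixed closed set preserves upper semicontinuity, and $S$ is upper semicontinuous at no point with $\varepsilon>0$. Hence the same is true of $\operatorname{Sol}_Q$.

**Remark 3** The map $Q$ in Corollary 2 is continuous, has compact convex values and is $\mathcal C$-convex in $x$. It therefore satisfies the assumptions of Danh (2025, Corollary 1), and by Example 2 that result fails for some cone in every nonreflexive Banach space. By Corollary 2, these assumptions do not even imply that the ideally approximate solution map has a Borel graph.
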